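\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rd}{{\rm d}}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bF}{\mathbb F}
\newcommand{\bL}{\mathbb L}
\newcommand{\bN}{\mathbb N}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\mS}{\mathfrak S}
\newcommand{\mA}{\mathfrak A}
\newcommand{\mm}{\mathfrak m}
\newcommand{\mz}{\mathfrak z}
\newcommand{\ind}{\mathbf 1}
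\newcommand{\Spar}{\mS_{\rm par}}
\newcommand{\step}[1]{\smallskip$\mathbf{#1^0.}$\;}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}\;}

\begin{document}

\title[The price for adaptation in the parametric regime]
{Adaptive estimation of the $\bL_2$-norm of a density in the anisotropic parametric regime: a transition at the index $3/2$.}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the estimation, under quadratic risk, of the $\bL_2$-norm of a bounded density on $\bR^d$, $d\geq2$. The density lies in an unknown anisotropic Nikolskii class, with smoothness below a given bound and with integrability indices either all at most $2$ or all at least $2$. Cleanthous, Georgiadis and Lepski asked whether a single estimator can attain the rate $n^{-1/2}$ on all such classes where this rate is minimax, and whether their loss of $\sqrt{\ln n}$ is necessary. Both answers are negative, and we find the true price. It is paid only on the boundary of the parametric regime and is governed by an average $\rho\in[1,2]$ of the integrability indices truncated at $2$. The price is $(\ln\ln n)^{1-3/(2\rho)}$ if $\rho>3/2$, an explicit power of $\ln\ln\ln n$ if $\rho=3/2$, and a constant if $\rho<3/2$. One estimator attains all these rates. For $\rho\geq3/2$ no estimator improves on them outside a set of anisotropies of Hausdorff dimension zero. We also characterize the subfamilies of these classes that admit adaptation without loss.
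\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations drawn from an unknown density $f$ on $\bR^d$, $d\geq 2$. The quantity to be estimated is $\|f\|_2$. The maximal risk of an estimator $\widetilde N$ over a set of densities $\bF$ is
$$
\cR_n[\widetilde N,\bF]=\sup_{f\in\bF}\Big(\bE_f\big[\widetilde N-\|f\|_2\big]^2\Big)^{1/2}.
$$
We take for $\bF$ the set $\bF_\varsigma(\vec L,Q)$ of densities that are bounded by $Q$ and belong to the anisotropic Nikolskii class $\bN_{\vec r,d}(\vec\beta,\vec L)$, see Definition \ref{def:nik}. Here $\varsigma=(\vec\beta,\vec r)$. An integer $b>d$ is fixed throughout and, as in \cite{CGL2}, the parameter $\varsigma$ ranges over
$$
\mS=(0,b)^d\times\big\{[1,2]^d\cup[2,\infty]^d\big\}.
$$

\head{Minimax estimation.}
Write $|x|=\sum_l|x_l|$ for $x\in\bR^d$. We call the vector $a=a(\varsigma)$ with coordinates
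$$
a_l=\frac1{\beta_lp_l},\qquad \frac1{p_l}=\frac1{r_l}\vee\Big(1-\frac1{r_l}\Big),\qquad l=1,\ldots,d,
$$
the \emph{anisotropy} of $\varsigma$. By \cite{GLa,GLb}, the minimax rate for $\varsigma\in\mS$ is $n^{-\mz(\varsigma)}$, where $\mz(\varsigma)=\frac12\wedge\frac1{1+|a|}$. The parametric regime is therefore
$$
\Spar=\{\varsigma\in\mS:\ |a(\varsigma)|\leq1\}.
$$
A parameter with $|a(\varsigma)|=1$ will be called \emph{critical}.

\head{Adaptive estimation.}
Given $\mA\subseteq\Spar$, a sequence of estimators $\widetilde N_n$ is \emph{optimally adaptive over} $\mA$ if
$$
\limsup_{n\to\infty}\sqrt n\,\cR_n\big[\widetilde N_n,\bF_\varsigma(\vec L,Q)\big]<\infty
\quad\text{for all }\varsigma\in\mA,\ \vec L\in(0,\infty)^d,\ Q>0.
$$
\citet[Theorem 2]{CGL2} built a data-driven estimator whose risk is of order at most
\begin{equation}\label{eq:CGL}
\big(\sqrt{\ln n}/n\big)^{\mz(\varsigma)}\ \text{ on }\mS\setminus\Spar,\qquad \sqrt{(\ln n)/n}\ \text{ on }\Spar.
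\end{equation}
The lower bounds for the $\bL_2$-norm in the companion paper \cite{CGL1} concern the first of these rates. For isotropic classes, \cite{CGL2} removed the logarithm from the second one. Their Open problem 2 asks whether optimal adaptation over $\Spar$ is impossible, and whether the factor $\sqrt{\ln n}$ is unavoidable.

\head{The price for adaptation.}
We solve this problem. For a critical $\varsigma$ put
$$
\rho=\sum_{l=1}^da_l\,(r_l\wedge2)\in[1,2],\qquad \alpha=\sum_{l:\,r_l=2}a_l,
$$
and let $\mS_*$ be the set of critical parameters with $\rho\geq3/2$. Note that $\rho\geq1+\alpha$, so that $\alpha\leq1/2$ when $\rho=3/2$. For $t\geq e$ define
\begin{equation}\label{eq:price}
\Phi_\varsigma(t)=
\begin{cases}
t^{\,1-\frac3{2\rho}},&\varsigma\in\mS_*,\ \rho>3/2;\\[1mm]
(\ln t)^{\frac{1-\alpha}3},&\varsigma\in\mS_*,\ \rho=3/2;\\[1mm]
1,&\varsigma\in\Spar\setminus\mS_*,
\end{cases}
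\qquad\quad \pi_n(\varsigma)=\Phi_\varsigma(\ln\ln n).
\end{equation}
Theorem \ref{th:upper} gives one estimator with risk $O(\pi_n(\varsigma)/\sqrt n)$ for every $\varsigma\in\Spar$. Theorem \ref{th:lower} shows that on $\mS_*$, for radii $L_l,Q\geq1$, an estimator can beat this rate only on a set of anisotropies of Hausdorff dimension zero. Theorem \ref{th:countable} states that optimal adaptation over $\mA$ is possible exactly when $a(\mA\cap\mS_*)$ is at most countable.

For example, on the critical classes with $r_1=\cdots=r_d=r$ the price is as follows.
$$
\begin{array}{c|c|c|c}
1\leq r<3/2&r=3/2&3/2<r<2&2\leq r\leq\infty\\ \hline
\rule{0pt}{4.5mm}1&(\ln\ln\ln n)^{1/3}&(\ln\ln n)^{1-\frac3{2r}}&(\ln\ln n)^{1/4}
\end{array}
$$
The minimax rates show no trace of the index $3/2$. It arises because close \emph{triples} of observations reveal the anisotropy more cheaply than close pairs do, although the functional is quadratic; see Remark \ref{rem:why}.

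\head{Related results.}
An iterated logarithm is the classical price for adaptive testing, see \cite{Spok}, \cite{Ing} and, for upper bounds on anisotropic classes, \cite{ALMM}. Our lower bound for $\vec r\in[2,\infty]^d$ uses the mixture over orthogonal blocks from the first two papers. The other lower bounds need a different prior. In the Gaussian sequence model, \cite{CL} proved that a quadratic functional can be estimated adaptively without loss in the interior of the parametric zone. Tensor product wavelets were used for adaptation to anisotropy by \cite{Neu}. Counts of two-way and three-way collisions are an established tool for discrete distributions with unknown support, see \cite{BC} and \cite{DKS}; see also \cite{Adar} on estimating the norm in that setting. To our knowledge, the transition at $\rho=3/2$ and the use of triples to select a resolution are new.

\section{Family of estimators and selection rule.}\label{sec:rule}

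Let $n\geq64$ and $m=\lfloor n/4\rfloor$. We extract from the data four disjoint subsamples of size $m$, denoted by $(X_i)$, $(Y_i)$, $(X'_i)$ and $(Y'_i)$. Put
$$
J=\lfloor\log_2m\rfloor,\qquad \ell=\ln\ln n,\qquad\lambda=\ln\ell,\qquad D=\lceil\lambda^2\rceil.
$$

\subsection{Family of estimators.}
Let $\varphi$ and $\psi$ be an orthonormal scaling function and wavelet of \cite{Daub}, of class $C^b$, supported in $[0,A]$ with $A\in\bN$, and such that $\psi$ has at least $b$ vanishing moments. For $u\in\bZ$ set $\psi_{0,u}=\varphi(\cdot-u)$ and $\psi_{i,u}=2^{(i-1)/2}\psi(2^{i-1}\cdot-u)$, $i\geq1$. A vector $j\in\{0,1,\ldots\}^d$ will be called a \emph{shape}. For $u\in\bZ^d$ let
$$
\psi_{j,u}(x)=\prod_{l=1}^d\psi_{j_l,u_l}(x_l),\qquad R_{j,u}=\prod_{l=1}^d2^{-(j_l-1)_+}[u_l,u_l+A].
$$
The functions $\psi_{j,u}$ form an orthonormal basis of $\bL_2(\bR^d)$, and $|\psi_{j,u}|\leq C2^{|j|/2}\ind_{R_{j,u}}$. The boxes $R_{j,u}$ of one shape split into $(A+1)^d$ families of pairwise disjoint boxes; we refer to this as bounded overlap. Define
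$$
P_j(x,y)=\sum_{u}\psi_{j,u}(x)\psi_{j,u}(y),\qquad
E_j=m\sum_u\langle f,\psi_{j,u}\rangle^2,\qquad M=m\|f\|_2^2=\sum_jE_j.
$$
An unbiased estimator of the \emph{energy} $E_j$ is the decoupled $U$-statistic
$$
\widehat E_j=\frac1m\sum_{i,i'=1}^mP_j(X_i,Y_{i'}).
$$
We group the shapes into \emph{levels} $\cL_k=\{j:|j|=J-k\}$, $k\in\bZ$, $k\leq J$. On $\cL_k$ the normalized volume $v=m2^{-|j|}$ takes a single value $v_k\in[2^k,2^{k+1})$.

\subsection{Selection rule.}
A shape $j$ with $|j|\leq J$ is \emph{crowded} if one of the boxes $R_{j,u}$ contains at least three of the points $Y_1,\ldots,Y_m$. Let $\cC$ be the set of crowded shapes. For $0\leq k\leq J$ form three lists:
$$
\cA_{k,1}=\cL_k\cap\cC,\qquad\cA_{k,2}=\cL_k\setminus\cC,\qquad
\cA_{k,3}=\big\{j\in\cA_{k,2}:\ |j-j'|\leq D\text{ for some }j'\in\cC\big\}.
$$
From each list select the $\lceil2^{k/2}\rceil$ shapes with the largest $\widehat E_j$, or the entire list if it is shorter. Ties are broken lexicographically. Let $\widehat\cJ$ be the set of all selected shapes. Our estimator is
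\begin{equation}\label{eq:estimator}
\widehat N_n=\big(\widehat M_+/m\big)^{1/2},\qquad
\widehat M=\frac1m\sum_{j\in\widehat\cJ}\ \sum_{i,i'=1}^mP_j(X'_i,Y'_{i'}).
\end{equation}
It does not depend on $\varsigma$, $\vec L$ or $Q$. The third list is needed only when $\rho=3/2$.

\section{Adaptive estimation in the parametric regime.}\label{sec:results}

\head{Anisotropic Nikolskii class.}
Let $\Delta_{z,l}g(x)=g(x+z\mathbf e_l)-g(x)$, where $\mathbf e_l$ is the $l$-th coordinate vector, and let $\Delta^b_{z,l}$ be the $b$-th power of this operator.

\begin{definition}\label{def:nik}
Let $\vec\beta\in(0,b)^d$, $\vec r\in[1,\infty]^d$ and $\vec L\in(0,\infty)^d$. The class $\bN_{\vec r,d}(\vec\beta,\vec L)$ consists of the functions $g$ such that
$$
\|g\|_{r_l}\leq L_l,\qquad\|\Delta^b_{z,l}g\|_{r_l}\leq L_l|z|^{\beta_l},\qquad z\in\bR,\ l=1,\ldots,d.
$$
\end{definition}

By Marchaud's inequality, using other fixed orders $k_l>\beta_l$ of the differences changes $\vec L$ by a constant factor only. We write $\bF_\varsigma$ for $\bF_\varsigma(\vec L,Q)$ with $L_1=\cdots=L_d=Q=1$. Lower bounds are stated for $\bF_\varsigma$, and so hold for all larger radii.

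\subsection{Main results. Upper bounds.}

\begin{theorem}\label{th:upper}
For every $\varsigma\in\Spar$, $\vec L\in(0,\infty)^d$ and $Q>0$ the estimator \eqref{eq:estimator} satisfies
$$
\limsup_{n\to\infty}\frac{\sqrt n}{\pi_n(\varsigma)}\,\cR_n\big[\widehat N_n,\bF_\varsigma(\vec L,Q)\big]<\infty.
$$
\end{theorem}

This gain over \eqref{eq:CGL} costs nothing in the nonparametric regime.

\begin{corollary}\label{cor:all}
There is an estimator whose maximal risk over $\bF_\varsigma(\vec L,Q)$, for all $\vec L$ and $Q$, is $O(\pi_n(\varsigma)/\sqrt n)$ if $\varsigma\in\Spar$ and $O\big((\sqrt{\ln n}/n)^{\mz(\varsigma)}\big)$ if $\varsigma\in\mS\setminus\Spar$.
\end{corollary}

\subsection{Main results. Lower bounds.}
Let $\dim$ denote Hausdorff dimension.

\begin{theorem}\label{th:lower}
{\rm(i)} If $\mA\subseteq\mS_*$ and $\dim a(\mA)>0$, then
$$
\liminf_{n\to\infty}\ \inf_{\widetilde N}\ \sup_{\varsigma\in\mA}\ \frac{\sqrt n}{\pi_n(\varsigma)}\,\cR_n[\widetilde N,\bF_\varsigma]>0.
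$$
{\rm(ii)} For every sequence of estimators $\widetilde N_n$,
$$
\dim\Big\{a(\varsigma):\ \varsigma\in\mS_*,\ \lim_{n\to\infty}\frac{\sqrt n}{\pi_n(\varsigma)}\,\cR_n[\widetilde N_n,\bF_\varsigma]=0\Big\}=0.
$$
\end{theorem}

Since $b>d$, for each fixed $\vec r$ the critical anisotropies fill a neighbourhood of $(1/d,\ldots,1/d)$ in the simplex $\{|a|=1\}$, which has dimension $d-1$. Hence none of the three unbounded entries in the table of the Introduction can be reduced, even when $r$, $\vec L$ and $Q$ are known. Part (ii) assumes no uniformity in $\varsigma$. The next result shows that its exceptional set cannot be dispensed with.

\begin{theorem}\label{th:countable}
Let $\mA\subseteq\Spar$. An optimally adaptive estimator over $\mA$ exists if and only if the set $a(\mA\cap\mS_*)$ is at most countable. In particular, none exists over $\Spar$.
\end{theorem}

Both negative results come from a bound for finitely many classes. For $\e\in(0,1/2)$ let $\mS_*^\e$ be the set of $\varsigma\in\mS_*$ such that $\rho\notin(3/2,3/2+\e)$ and, for all $l$, $\beta_l\leq b-\e$ and $r_l\notin(2-\e,2)$. These sets increase to $\mS_*$ as $\e\downarrow0$.

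\begin{proposition}\label{prop:finite}
There are $c_\e,K_\e>0$, depending only on $\e$, $b$ and $d$, with the following property. If $K_\e\leq K\leq\ln n$ and $\varsigma_1,\ldots,\varsigma_K\in\mS_*^\e$ satisfy $|a(\varsigma_i)-a(\varsigma_{i'})|\geq(\ln n)^{-1/2}$ for $i\neq i'$, then
$$
\inf_{\widetilde N}\ \max_{i\leq K}\ \frac{\sqrt n}{\Phi_{\varsigma_i}(\ln K)}\,\cR_n[\widetilde N,\bF_{\varsigma_i}]\geq c_\e.
$$
\end{proposition}

\begin{remark}\label{rem:why}
Here is an informal explanation of \eqref{eq:price} for $\vec r\in[1,2]^d$. Scatter $\ell^3$ bumps, each of mass $1/(n\ell)$ and volume $v/n$, over a very flat density. They raise $n\|f\|_2^2$ by about $\ell/v$, and they produce about $\ell$ close pairs and $O(1)$ close triples in the sample. The flat density alone produces such an excess of pairs in one of the $(\ln n)^{d-1}$ possible shapes, so the pairs go unnoticed. It produces no triples, so a larger number of triples would be noticed. Smoothness requires $v\gtrsim\ell^{3/\rho-1}$. The hidden energy is thus $\ell^{2-3/\rho}$, which is unbounded exactly when $\rho>3/2$. At $\rho=3/2$ the permitted triples can be shared among $\ln\ell$ different volumes, and this gives the third logarithm.
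\end{remark}

\section{Crowded shapes and decoupled $U$-statistics.}\label{sec:tools}

This section collects the three facts behind Theorem \ref{th:upper}. They are proved in Section \ref{sec:proof-tools}. Write $\|\xi\|_{(q)}=(\bE_f|\xi|^q)^{1/q}$ and set
$$
w_{j,u}=m\int_{R_{j,u}}f,\qquad\mu_j=\sum_uw_{j,u}^3,\qquad
\xi_j=\big(|\widehat E_j-E_j|-E_j/2\big)_+.
$$
By the union bound $\bP_f(j\in\cC)\leq\mu_j$. By the Cauchy--Schwarz inequality and bounded overlap,
\begin{equation}\label{eq:pairs}
\sum_uw_{j,u}^2\leq CMv_k,\qquad j\in\cL_k.
\end{equation}
This bounds the expected number of close pairs of \emph{one} shape. For triples, the same quantity controls all shapes of a level together.

\begin{proposition}\label{prop:triples}
For every density $f\in\bL_2(\bR^d)$ and $k\leq J$ one has
$\sum_{j\in\cL_k}\mu_j^{2/3}\leq CMv_k$, where $C$ depends only on $d$ and the basis.
\end{proposition}

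\begin{proposition}\label{prop:dev}
Let $f\in\bL_2(\bR^d)$ be a density, $H\geq M\vee1$, $0\leq k\leq J$, $j\in\cL_k$ and $q\geq2$. Then

{\rm(a)} $\|\xi_j\|_{(q)}\leq C_q\sqrt{H/v_k}$;

{\rm(b)} if $\mu_j\leq1$, then $\|\xi_j\ind\{j\notin\cC\}\|_{(q)}\leq C\big(\sqrt{Hq/v_k}+q/v_k\big)$.

\noindent Here $C$ depends only on $d$ and the basis, and $C_q$ depends also on $q$.
\end{proposition}

The last fact limits the energy that can be present when no triple is seen. For a critical $\varsigma$ put
$$
\gamma=\frac{2\rho-3}{3-\rho}\in\big[-\tfrac12,1\big].
$$

\begin{proposition}\label{prop:energy}
Let $\varsigma$ be critical, $f\in\bF_\varsigma(\vec L,Q)$ and $\theta\in(0,1]$. For $n$ large the following hold with constants independent of $n$, $f$, $k$ and $\cG$.

{\rm(a)} For $k\leq J$ and $j\in\cL_k$ one has $E_j\leq Cv_k2^{-|j-(J-k)a|/2}$. Consequently $\sum_{j\in\cL_k}E_j^\theta\leq C_\theta v_k^\theta$.

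{\rm(b)} For $0\leq k\leq J$ one has $\sum_{j\in\cL_k}\|E_j\ind\{j\notin\cC\}\|_{(2)}^\theta\leq C_\theta v_k^{\gamma\theta}$.

{\rm(c)} If $\rho=3/2$ and $\cG$ is a non-random set of shapes with $1\leq v<\ell$, then
$$
\Big\|\ind\{\cG\cap\cC=\emptyset\}\sum_{j\in\cG}E_j\Big\|_{(2)}\leq C\pi_n^2(\varsigma).
$$
\end{proposition}

\section{Proof of main results.}

\subsection{Proof of Theorem \ref{th:upper}.}
Let $f\in\bF_\varsigma(\vec L,Q)$ and let $n$ be large. Constants may depend on $\varsigma,\vec L,Q$ but not on $f$ or $n$. Put
$$
\pi=\pi_n(\varsigma),\qquad H=M\vee\pi^2\geq1,\qquad B=\sum_{j\notin\widehat\cJ}E_j.
$$

\step1 \emph{Reduction to the bias.}
Condition on the first two subsamples and let $P=\sum_{j\in\widehat\cJ}P_j$. This is the kernel of an orthogonal projection, so $\int P^2(x,y)\rd y=P(x,x)\leq C\sum_{j\in\widehat\cJ}2^{|j|}$. The conditional mean of $\widehat M$ is $M-B$. Its conditional variance is at most
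\begin{align*}
2m\int(Pf)^2f+\iint P^2(x,y)f(x)f(y)\rd x\rd y
&\leq2QM+\int P(x,x)f^2(x)\rd x\\
&\leq2QM+CM\sum_{k=0}^J\frac{{\rm card}(\widehat\cJ\cap\cL_k)}{v_k}.
\end{align*}
The right-hand side is at most $CM$, because ${\rm card}(\widehat\cJ\cap\cL_k)\leq C2^{k/2}$. We will prove that
\begin{equation}\label{eq:goal}
\|B\|_{(2)}\leq C\pi\sqrt H.
\end{equation}
Then $\|\widehat M-M\|_{(2)}\leq C\pi\sqrt H$, and the theorem follows from
$$
m\,\bE_f\big(\widehat N_n-\|f\|_2\big)^2\leq\|\widehat M-M\|_{(2)}\wedge\frac{\|\widehat M-M\|^2_{(2)}}M\leq C\pi^2.
$$
Here the first term of the minimum is used if $M\leq\pi^2$ and the second one otherwise.

\step2 \emph{The case $|a|<1$.}
We have ${\rm card}(\cL_k)\leq(J+1)^d$ for $k\geq0$, so every level with $2^{k/2}\geq(J+1)^d$ is selected entirely. Thus $|j|>J-2d\log_2(J+1)$ for $j\notin\widehat\cJ$. Lemma \ref{lem:coef}(b) below and the inequality $\max_lj_l/a_l\geq|j|/|a|$ give $E_j\leq Cm2^{-|j|/|a|}$. Hence $B\leq CJ^Cm^{1-1/|a|}\leq C$, and \eqref{eq:goal} holds. From now on $\varsigma$ is critical.

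\step3 \emph{Shapes missed by the rule.}
Let $\cG_k=\{j\in\cL_k:E_j>1/v_k\}$. Proposition \ref{prop:energy}(a) with $\theta=1/16$ and $\theta=1/4$ gives
\begin{equation}\label{eq:Gk}
{\rm card}(\cG_k)\leq Cv_k^{1/8},\qquad\sum_{j\in\cL_k\setminus\cG_k}E_j\leq Cv_k^{-1/2}.
\end{equation}
Call a level $k\leq J$ \emph{active} if $v_k\geq C_0\sqrt H$, where $C_0\geq1$ is so large that ${\rm card}(\cG_k)<2^{k/2}$ on every active level. By Proposition \ref{prop:energy}(a) with $\theta=1$, the other levels carry total energy at most $C\sqrt H$. For an active $k$ define, with $\max\emptyset=0$,
\begin{align*}
\eta_k&=v_k^{-1}+\max\{\xi_j:\ j\in\cL_k,\ j\in\cC\text{ or }\mu_j>1\},\\
\zeta_{k,i}&=\max\{\xi_j:\ j\in\cA_{k,i}\setminus\cC,\ \mu_j\leq1\},\qquad i=1,2,3.
\end{align*}
Note that $\zeta_{k,1}=0$. A shape $j$ enters the first maximum with probability at most $\mu_j$. By H\"older's inequality, Propositions \ref{prop:triples} and \ref{prop:dev}(a), and $M\leq v_k^2$,
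$$
\bE_f(\eta_k-v_k^{-1})^{12}\leq\sum_{j\in\cL_k}\|\xi_j\|_{(36)}^{12}\,\mu_j^{2/3}\leq C(H/v_k)^6v_k^3.
$$
Therefore
\begin{equation}\label{eq:eta}
\|\eta_k\|_{(2)}\leq C\sqrt H\,v_k^{-1/4}.
\end{equation}

Suppose that $j\in\cG_k\cap\cA_{k,i}$ is not selected. Then more than ${\rm card}(\cG_k)$ shapes are ranked above it in $\cA_{k,i}$, so $\widehat E_{j'}\geq\widehat E_j$ for some $j'\in\cA_{k,i}\setminus\cG_k$. It follows that $E_j/2-\xi_j\leq3/(2v_k)+\xi_{j'}$, whence
\begin{equation}\label{eq:missed}
E_j\leq7(\eta_k\vee\zeta_{k,i}).
\end{equation}
Let $\cM$ consist of all shapes $j\in\cG_k\setminus\widehat\cJ$, with $k$ active, such that $E_j>7\eta_k$. Put $B^*=\sum_{j\in\cM}E_j$. By \eqref{eq:Gk} and \eqref{eq:eta},
$$
\|B-B^*\|_{(2)}\leq C\sqrt H+C\sum_{k\geq0}\big(v_k^{-1/2}+\sqrt H\,v_k^{-1/8}\big)\leq C\sqrt H.
$$
It remains to prove \eqref{eq:goal} for $B^*$. In the rest of the proof $k$ denotes an active level.

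By \eqref{eq:missed}, $\cM$ contains no crowded shape, and $E_j\leq7\zeta_{k,i}$ on $\cM\cap\cA_{k,i}$. Let $B_{k,i}=\sum_{j\in\cM\cap\cA_{k,i}}E_j$, so that $B^*=\sum_kB_{k,2}$. Each term of $B_{k,i}$ is at most $(E_j\ind\{j\notin\cC\})^{1/8}(7\zeta_{k,i})^{7/8}$. H\"older's inequality and Proposition \ref{prop:energy}(b) with $\theta=1$ and $\theta=1/8$ give
\begin{equation}\label{eq:Bki}
\|B_{k,i}\|_{(2)}\leq C\min\Big\{v_k^\gamma,\ v_k^{\gamma/8}\|\zeta_{k,i}\|_{(2)}^{7/8}\Big\},\qquad i=2,3.
\end{equation}
Since ${\rm card}(\cL_k)\leq e^{C\ell}$, Proposition \ref{prop:dev}(b) with $q=\ell$ yields
\begin{equation}\label{eq:zeta2}
\|\zeta_{k,2}\|_{(2)}\leq C\big(\sqrt{H\ell/v_k}+\ell/v_k\big).
\end{equation}

\step4 \emph{The case $\rho\neq3/2$.}
If $\rho<3/2$, then $\gamma<0$ and \eqref{eq:Bki} gives $\|B^*\|_{(2)}\leq C$.

If $\rho>3/2$, then $0<\gamma\leq1$. Put $v_*=\ell^{1/(1+\gamma)}$. Since $\gamma/(1+\gamma)=2-3/\rho$, we have $v_*^\gamma=\ell/v_*=\pi^2$. By the first bound in \eqref{eq:Bki}, the levels with $v_k\leq v_*$ contribute at most $C\pi^2\leq C\pi\sqrt H$. For $v_k>v_*$ we have
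$$
v_k^\gamma\leq\pi\sqrt H\,(v_k/v_*),\qquad\|\zeta_{k,2}\|_{(2)}\leq C\pi\sqrt H\,(v_*/v_k)^{1/2}.
$$
Thus $\|B_{k,2}\|_{(2)}\leq C\pi\sqrt H(v_*/v_k)^{5/16}$, and summation proves \eqref{eq:goal}.

\step5 \emph{The case $\rho=3/2$.}
Now $\gamma=0$. By \eqref{eq:Bki} and \eqref{eq:zeta2}, the levels with $v_k\geq\ell$ contribute at most $C\sum_{v_k\geq\ell}(H\ell/v_k)^{7/16}\leq C\sqrt H$.

Let $\cG$ be the union of the sets $\cG_k$ over the active levels with $v_k<\ell$; for these levels $k\leq2\lambda$. If $j\in\cG_k$, Proposition \ref{prop:energy}(a) gives $|j-(J-k)a|\leq4k+C$, and so $|j-Ja|\leq5k+C$. Hence the diameter of $\cG$ is at most $20\lambda+C\leq D$. Consequently, as soon as one shape of $\cG$ is crowded, all its non-crowded shapes belong to the third lists. This shows that
\begin{equation}\label{eq:split}
\sum_{v_k<\ell}B_{k,2}\leq\ind\{\cG\cap\cC=\emptyset\}\sum_{j\in\cG}E_j+\sum_{v_k<\ell}B_{k,3}.
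\end{equation}
By Proposition \ref{prop:energy}(c), the first term on the right has norm at most $C\pi^2$.

For an active level with $v_k<\ell$ we have $M\leq\ell^2$. Proposition \ref{prop:triples} gives
$$
\sum_{j\in\cL_k}\bP_f(j\in\cA_{k,3})^{2/3}\leq(2D+1)^d\sum_{k'=0}^{(k+D)\wedge J}\sum_{j'\in\cL_{k'}}\mu_{j'}^{2/3}
\leq C(2D+1)^d2^D\ell^3\leq e^{CD}.
$$
By H\"older's inequality,
$$
\bE_f\zeta_{k,3}^D\leq\sum_{j\in\cL_k:\,\mu_j\leq1}\|\xi_j\ind\{j\notin\cC\}\|_{(3D)}^D\,\bP_f(j\in\cA_{k,3})^{2/3}.
$$
Proposition \ref{prop:dev}(b) now yields $\|\zeta_{k,3}\|_{(2)}\leq C(\sqrt{HD/v_k}+D/v_k)$. Use the first bound in \eqref{eq:Bki} for $v_k\leq D$ and the second one for $v_k>D$. The last sum in \eqref{eq:split} then has norm at most $C\ln D+C\sqrt H$. Since $\ln D\leq C\lambda^{1/3}\leq C\pi^2$, the bound \eqref{eq:goal} follows. \qed

\subsection{Proof of Corollary \ref{cor:all}.}
Theorem 2 of \cite{CGL2} with $q=4$ provides an estimator $N^\circ$ such that, for $\xi=N^\circ-\|f\|_2$, the supremum of $\|\xi\|_{(4)}$ over $\bF_\varsigma(\vec L,Q)$ is of order at most \eqref{eq:CGL}. Put $\delta=(\ln n)/\sqrt n$ and let $N^*$ be the point of $[N^\circ-\delta,N^\circ+\delta]$ closest to $\widehat N_n$. (That paper uses a similar device in the isotropic case.) For $\varsigma\notin\Spar$ it suffices to note that $|N^*-\|f\|_2|\leq|\xi|+\delta$. For $\varsigma\in\Spar$ we use Theorem \ref{th:upper} and
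$$
\big|N^*-\|f\|_2\big|\leq\big|\widehat N_n-\|f\|_2\big|+(|\xi|-\delta)_+,\qquad
\bE_f(|\xi|-\delta)_+^2\leq\delta^{-2}\bE_f\xi^4\leq C/n.
$$
The corollary is proved. \qed

\subsection{Proof of Theorem \ref{th:lower}.}
For $\theta\in(0,1/2)$ put $\delta_n=(\ln n)^{-1/2}$ and $K_n=\lceil\delta_n^{-2\theta}\rceil$. For large $n$ we have $\Phi_\varsigma(\ln K_n)\geq\Phi_\varsigma(\theta\ell)\geq\theta\pi_n(\varsigma)$ for all $\varsigma\in\mS_*$. By Proposition \ref{prop:finite}, if $n$ is large, $\mA'\subseteq\mS_*^\e$ and $a(\mA')$ contains $K_n$ points at mutual distances at least $\delta_n$, then
\begin{equation}\label{eq:packing}
\inf_{\widetilde N}\sup_{\varsigma\in\mA'}\frac{\sqrt n}{\pi_n(\varsigma)}\,\cR_n[\widetilde N,\bF_\varsigma]\geq\theta c_\e.
\end{equation}

(i) Hausdorff dimension is countably stable. We can therefore choose $\e$ and $\theta$ such that $\mA'=\mA\cap\mS_*^\e$ satisfies $\dim a(\mA')>2\theta$. The lower box dimension of $a(\mA')$ then exceeds $2\theta$ as well, so \eqref{eq:packing} applies for all large $n$.

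(ii) Fix $\theta$. Let $\mA_{\e,s}$ be the set of $\varsigma\in\mS_*^\e$ such that $\sqrt n\,\cR_n[\widetilde N_n,\bF_\varsigma]\leq\theta c_\e\pi_n(\varsigma)/2$ for all $n\geq s$. By \eqref{eq:packing}, for all large $n$ the set $a(\mA_{\e,s})$ is covered by at most $\delta_n^{-2\theta}$ balls of radius $\delta_n$. Its dimension is thus at most $2\theta$. Countably many such sets cover the set in (ii), and $\theta$ is arbitrary. \qed

\subsection{Proof of Theorem \ref{th:countable}.}
Let $\widetilde N_n$ be optimally adaptive over $\mA$. Consider the parameters $\varsigma\in\mA\cap\mS_*^\e$ with $\limsup_n\sqrt n\,\cR_n[\widetilde N_n,\bF_\varsigma]\leq s$. If they have $K\geq K_\e$ distinct anisotropies, we apply Proposition \ref{prop:finite} with these $K$ classes fixed and $n\to\infty$. This gives
$$
s\geq c_\e\min\big\{(\ln K)^{\e/2},\ (\ln\ln K)^{1/6}\big\}.
$$
Hence they have finitely many anisotropies. Taking the union over integer values of $s$ and $1/\e$ proves the necessity.

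Conversely, let $a(\mA\cap\mS_*)\subseteq\{a^{(1)},a^{(2)},\ldots\}$. For each $1\leq k\leq J$, add to $\widehat\cJ$ all shapes $j\in\cL_k$ such that $|j-(J-k)a^{(i)}|\leq5k$ for some $i\leq k$. There are at most $k(10k+1)^d\leq C2^{k/2}$ of them. The variance bound in step $1^0$ of the proof of Theorem \ref{th:upper} thus remains valid, and $B$ can only decrease. This settles the case $\varsigma\in\Spar\setminus\mS_*$. If $\varsigma$ is critical and $a(\varsigma)=a^{(i)}$, Proposition \ref{prop:energy}(a) gives
$$
B\leq C\sum_{k<i}v_k+C\sum_{k\geq i}v_k2^{-5k/4}\leq C2^i.
$$
Step $1^0$ with $\pi=1$ then gives the rate $n^{-1/2}$. \qed

\subsection{Proof of Proposition \ref{prop:finite}.}
Put $t=\ln K\leq\ln\ln n$. The constants $c,C$ below depend only on $\e,b,d$. The number $\kappa\in(0,1/2]$ is chosen small in terms of them. After that $K_\e$ is chosen large, which makes both $t$ and $n$ large. Every critical parameter satisfies $\beta_l\geq1/2$ and $a_l\geq1/(2b)$.

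We have $1\leq\Phi_{\varsigma_i}(t)\leq t^{1/4}$. By the pigeonhole principle we may retain $K'\geq\sqrt K$ of the parameters so that either all of them have $\rho=2$ or all have $\rho<2$, and so that $\pi_0\leq\Phi_{\varsigma_i}(t)\leq2\pi_0$, where $\pi_0$ is the smallest retained value.

We will use the following elementary fact. If $\|g\|_r\leq G$ and $\|\partial_l^bg\|_r\leq Gh^{-b}$, then
\begin{equation}\label{eq:diff}
\|\Delta^b_{z,l}g\|_r\leq2^bG\,(1\wedge|z|/h)^b\leq2^bG\,(|z|/h)^{\beta_l}.
\end{equation}
Note also that a density bounded by $1$ has all its $\bL_r$-norms bounded by $1$.

\step1 \emph{The central density.}
Let $\phi$ be the $d$-fold tensor product of an even $C^\infty$ density supported in $[-1/2,1/2]$. Define
$$
T^d=n/\pi_0^2,\qquad f_0=T^{-d}\,\ind_{[0,T]^d}\star\phi.
$$
Then $f_0\leq T^{-d}$, with equality on $\Pi=[1,T-1]^d$. The derivative $\partial_l^bf_0$ is bounded by $CT^{-d}$ and vanishes outside a set of volume $CT^{d-1}$. Hence $\|\partial^b_lf_0\|_r\leq C/T$ for all $r\geq1$. By \eqref{eq:diff} with $h=T^{1/b}$, we get $\|\Delta^b_{z,l}f_0\|_{r_l}\leq\frac12|z|^{\beta_l}$ for each of our parameters. In particular $f_0\in\bF_{\varsigma_i}$ for all $i$. We write $\bP_0$ and $\bE_0$ for the law of the sample and the expectation under $f_0$.

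For each retained $i$ we will construct a measure $Z_i\,\rd\bP_0$, bounded above by a mixture of laws $\bP_f$ with
\begin{equation}\label{eq:alt}
f\in\bF_{\varsigma_i},\qquad\|f\|_2^2\geq\|f_0\|_2^2+c\kappa^2T^{-d},
\end{equation}
and such that
\begin{equation}\label{eq:moments}
\bE_0Z_i\geq\tfrac12,\qquad\bE_0Z_i^2\leq4e^{C\kappa^4t},\qquad\bE_0Z_iZ_{i'}\leq12\quad(i\neq i').
\end{equation}
This suffices. Indeed, if $C\kappa^4\leq1/2$, the average $Z$ of the $Z_i$ satisfies $\bE_0Z^2\leq16$. As $\|f_0\|_2^2\leq T^{-d}$, \eqref{eq:alt} implies $\|f\|_2\geq\|f_0\|_2+2\delta$ with $\delta=c\kappa^2\pi_0/\sqrt n$. Let $R=\max_i\cR_n[\widetilde N,\bF_{\varsigma_i}]$, the maximum being over the retained $i$, and let $\Omega=\{\widetilde N\geq\|f_0\|_2+\delta\}$. By Markov's inequality, both $\bP_0(\Omega)$ and $\bE_0Z\ind_{\Omega^c}$ are at most $R^2/\delta^2$. Hence
$$
\tfrac12\leq\bE_0Z\leq R^2/\delta^2+4R/\delta.
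$$
This gives $R\geq\delta/9$, which is the assertion.

\step2 \emph{The case $\rho=2$.}
Here $\vec r\in[2,\infty]^d$ and $\pi_0=t^{1/4}$. For $\varsigma=\varsigma_i$ let $j_l=\lfloor a_l\log_2T^d\rfloor$, so that $2^{|j|}\asymp T^d$. By the separation of the anisotropies, different $i$ give different shapes. Let $U=\{u:R_{j,u}\subset\Pi\}$; then ${\rm card}(U)\asymp T^{2d}$. With independent uniform signs $\epsilon_u$, put
$$
f=f_0+g,\qquad g=\kappa T^{-d}2^{-|j|/2}\sum_{u\in U}\epsilon_u\psi_{j,u}.
$$
We have $\int g=\int f_0g=0$, $|g|\leq C\kappa T^{-d}\ind_\Pi$ and $\|g\|_2^2\geq c\kappa^2T^{-d}$. Apply \eqref{eq:diff} with $G=C\kappa T^{-d(1-1/r_l)}$ and $h=2^{-j_l}$. Since $a_l\beta_l=1-1/r_l$, it gives $\|\Delta^b_{z,l}g\|_{r_l}\leq C\kappa|z|^{\beta_l}$. Thus \eqref{eq:alt} holds for small $\kappa$.

Let $Z_i$ be the likelihood ratio of the mixture over the signs. Then $\bE_0Z_i=1$ and $\bE_0Z_iZ_{i'}={\rm E}(1+T^d\langle g,g'\rangle)^n$, where $g,g'$ are drawn independently from the two priors. For $i\neq i'$ this equals $1$, by orthogonality. For $i=i'$, the inequality $\cosh x\leq e^{x^2/2}$ bounds it by
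$$
\exp\big\{\tfrac12n^2\kappa^4T^{-2d}2^{-2|j|}{\rm card}(U)\big\}\leq e^{C\kappa^4\pi_0^4}=e^{C\kappa^4t}.
$$
This proves \eqref{eq:moments}.

\step3 \emph{The case $\rho<2$: the prior.}
Now $\vec r\in[1,2]^d$ and $a_l\beta_lr_l=1$. Fix $\varsigma=\varsigma_i$ and let $\pi=\Phi_\varsigma(t)$. The perturbation consists of \emph{layers}, each described by a volume $v\geq1$ and an energy $E$:
\begin{itemize}
\item if $\rho>3/2$, there is one layer, with $v=t/\pi^2$ and $E=\pi^2$;
\item if $\rho=3/2$, the layers have $v=2,4,\ldots,2^{\lfloor(\ln t)/4\rfloor}$ and $E=\pi^2/\ln t$.
\end{itemize}
For each layer define
$$
w=\frac1{\pi^2v},\quad N=\Big\lceil\frac{Ev}{w^2}\Big\rceil,\quad
y_l=\begin{cases}E(v/w)^{2-r_l},&r_l<2,\\ \pi^2,&r_l=2,\end{cases}\quad h_l=\Big(\frac{y_l}n\Big)^{a_l}.
$$
If $\rho>3/2$, then $\prod_ly_l^{a_l}=\pi^2(t^2/\pi^2)^{2-\rho}=t^{3/\rho-1}=v$. If $\rho=3/2$, then $\prod_ly_l^{a_l}=\pi^3(\ln t)^{\alpha-1}v=v$. In both cases, therefore, $\prod_lh_l=v/n$. Also $t^{-1}\leq y_l\leq t^3$, so $h_l\leq1$. We have $Ev/w^2=E\pi^4v^3\geq1$; for $\rho=3/2$ this uses $\alpha\leq1/2$. Hence $N\leq2Ev/w^2$, and summing over the layers gives
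\begin{equation}\label{eq:layers}
\pi^2/8\leq\sum E\leq\pi^2,\qquad\sum N\leq2t^3,\qquad\sum Nw^3\leq2.
\end{equation}
The sum $S_i=\sum Nw^2$ is at most $2t$ if $\rho>3/2$ and at most $4t^{1/4}$ if $\rho=3/2$. So, with $v_{\min}$ the smallest volume,
\begin{equation}\label{eq:S}
S_i\leq4t,\qquad S_i^2\leq16\,t\,\pi^2v_{\min}.
\end{equation}

Let $\phi_h(x)=(h_1\cdots h_d)^{-1}\phi(x_1/h_1,\ldots,x_d/h_d)$. A layer is the sum of $N$ bumps $(\kappa w/n)\phi_h(\cdot-\mathrm x)$. The centres $\mathrm x$ of all bumps are independent and uniform on $[2,T-2]^d$. Let $g$ be the sum of all layers and put
$$
f=\Big(1-\int g\Big)f_0+g.
$$
Since $\int g\leq2t^3/n$, this is a density. The bumps have pairwise disjoint supports with probability at least $1-Ct^6T^{-d}\geq0.9$. Let us check \eqref{eq:alt} on this event.

We have $\|g\|_\infty\leq C\kappa$ because $w/v\leq1$. By \eqref{eq:layers}, $\|g\|_2^2\asymp\kappa^2\pi^2/n\asymp\kappa^2T^{-d}$. As $\|f\|_2^2\geq\|f_0\|_2^2-2T^{-d}\int g+\|g\|_2^2$, the second part of \eqref{eq:alt} holds.

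If $r_l=2$, all layers have the same $h_l$, and \eqref{eq:diff} applies to $g$ with $h=h_l$ and $G=C\kappa\pi/\sqrt n=C\kappa h_l^{\beta_l}$. If $r_l<2$, it applies to each layer with $h=h_l$ and
$$
G=C\kappa\,(w/v)(Nv/n)^{1/r_l}\leq C\kappa(y_l/n)^{1/r_l}=C\kappa h_l^{\beta_l}.
$$
In this case the values of $h_l$ in successive layers form a geometric progression with ratio $4^{(2-r_l)a_l}\geq4^{\e/(2b)}$. Since $1/2\leq\beta_l\leq b-\e$, the sum of $h_l^{\beta_l}(1\wedge|z|/h_l)^b$ over the layers is at most $C|z|^{\beta_l}$. Thus $\|\Delta^b_{z,l}g\|_{r_l}\leq C\kappa|z|^{\beta_l}$ for every $l$, and $f\in\bF_\varsigma$ for small $\kappa$.

\step4 \emph{The likelihood ratio.}
A sample from $f$ can be generated as follows. Independently of one another and of the centres, the observations receive labels. A given bump is the label with probability $\kappa w/n$, and $f_0$ is the label with the remaining probability. Each observation is then drawn from the normalized component named by its label.

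Call a labelling \emph{good} if no bump is used more than twice and at most $s_i=10\kappa^2S_i$ bumps are used twice. By \eqref{eq:layers} and Markov's inequality, a labelling fails to be good with probability at most $\kappa^3/3+1/20\leq0.1$. Let $Z_i\,\rd\bP_0$ be the law of the sample restricted to the event that the labelling is good and the bumps are disjoint. It is bounded above by a mixture of laws satisfying \eqref{eq:alt}, and $\bE_0Z_i\geq0.8$.

To bound $Z_i$ from above, drop the disjointness condition and integrate out the centres for a fixed labelling. Put $\varrho=(1-4/T)^{-d}$ and recall that $f_0=T^{-d}$ on the support of every bump. An observation that is alone in its bump has density at most $\varrho f_0(x)$. Two observations that share a bump have joint density at most
$$
\varrho f_0(x)f_0(x')\,k_h(x,x'),\qquad k_h(x,x')=T^d(\phi_h\star\phi_h)(x-x').
$$
The pairs sharing a bump form a matching $\mm$ on $\{1,\ldots,n\}$, each edge of which carries the vector $h$ of its layer. Since $\varrho^{2t^3}\leq2$,
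\begin{equation}\label{eq:Z}
Z_i(x_1,\ldots,x_n)\leq2\,{\rm E}\Big[\ind\{\text{good}\}\prod_{\{p,p'\}\in\mm}k_h(x_p,x_{p'})\Big].
\end{equation}

\step5 \emph{Second moments.}
Take independent labellings for $i$ and $i'$, conditioned to be good, with matchings $\mm$ and $\mm'$. The union of $\mm$ and $\mm'$ consists of disjoint paths and alternating cycles; a common edge counts as a cycle of length two. We integrate the product of the kernels over each component with respect to $\bP_0$.

Since $\int k_h(x,x')f_0(x')\rd x'\leq1$, a path contributes at most $1$. In a cycle, bound $f_0$ by $T^{-d}$ at all vertices but one. The contribution is then at most $T^d$ times the value at zero of a convolution of densities. Among these densities are some $\phi_h$ from the prior $i$ and some $\phi_{h'}$ from the prior $i'$. As $\phi$ is a tensor product, $\|\phi_h\star\phi_{h'}\|_\infty\leq C/\prod_l(h_l\vee h'_l)$. A cycle thus contributes at most
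$$
\Lambda=\frac{Cn}{\pi_0^2}\,\max_{h,h'}\prod_{l=1}^d(h_l\vee h'_l)^{-1}.
$$

Given its size, $\mm'$ is uniformly distributed. Fix $\mm$ and reveal the edges of $\mm'$ one at a time in random order. Each new edge is uniform among at least $n^2/4$ pairs. It closes a cycle only if it joins the two ends of a path component containing an edge of $\mm$, and there are at most $s_i$ such components. Hence, by \eqref{eq:Z},
$$
\bE_0Z_iZ_{i'}\leq4\,{\rm E}\Lambda^{\#\text{cycles}}\leq4\big(1+4s_i\Lambda/n^2\big)^{s_{i'}}\leq4\exp\big\{400\kappa^4S_iS_{i'}\Lambda/n^2\big\}.
$$
If $i=i'$, then $\Lambda\leq Cn^2/(\pi^2v_{\min})$, and by \eqref{eq:S} the exponent is at most $C\kappa^4t$. If $i\neq i'$, let $a,a'$ be the two anisotropies. Since $h_l\geq(tn)^{-a_l}$ and $\sum_la_l\wedge a'_l=1-|a-a'|/2$,
$$
\prod_l(h_l\vee h'_l)\geq(tn)^{-1+|a-a'|/2}\geq(tn)^{-1}e^{\sqrt{\ln n}/2}.
$$
The exponent is then at most $Ct^3e^{-\sqrt{\ln n}/2}\leq1$. This proves \eqref{eq:moments} and the proposition. \qed

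\section{Proof of the results from Section \ref{sec:tools}.}\label{sec:proof-tools}

We write $v=m2^{-|j|}$ and $c_{j,u}=m2^{-|j|/2}\langle f,\psi_{j,u}\rangle$, so that
\begin{equation}\label{eq:c}
|c_{j,u}|\leq Cw_{j,u},\qquad vE_j=\sum_uc_{j,u}^2.
\end{equation}

\subsection{Proof of Proposition \ref{prop:triples}.}
We use duality and the small intersections of boxes of different shapes, in the spirit of \cite{Cor}. Let $V=2^{k-J}$ and $j,j'\in\cL_k$. Consider the matrix with entries ${\rm vol}(R_{j,u}\cap R_{j',u'})$. By bounded overlap its row and column sums are at most $CV$, so its norm on $\ell_2$ is at most $CV$. Its norm from $\ell_1$ to $\ell_\infty$ is its largest entry, which is at most
$$
C\prod_l2^{-(j_l\vee j'_l)}=CV2^{-|j-j'|/2}.
$$
By the Riesz--Thorin theorem, its norm from $\ell_{3/2}$ to $\ell_3$ is at most $CV2^{-|j-j'|/6}$.

Let $x_{j,u}\geq0$ be finitely supported and put $x_j=\|(x_{j,u})_u\|_{3/2}$. The function $g=\sum_{j\in\cL_k}\sum_ux_{j,u}\ind_{R_{j,u}}$ satisfies
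$$
\|g\|_2^2\leq CV\sum_{j,j'}2^{-|j-j'|/6}x_jx_{j'}\leq CV\sum_jx_j^2.
$$
Therefore $\sum_{j,u}x_{j,u}w_{j,u}=m\int fg\leq\big(CMv_k\sum_jx_j^2\big)^{1/2}$. By the duality between $\ell_2(\ell_{3/2})$ and $\ell_2(\ell_3)$, this is the assertion. \qed

\subsection{Proof of Proposition \ref{prop:dev}.}
We drop the index $j$ from $c_{j,u}$, $w_{j,u}$ and $R_{j,u}$. Put $G=2^{-|j|}P_j$ and $g(x)=m\int G(x,y)f(y)\rd y$. Then $v\widehat E_j=\sum_{i,i'}G(X_i,Y_{i'})$ and
$$
|G(x,y)|\leq C\sum_u\ind_{R_u}(x)\ind_{R_u}(y)\leq C,\qquad|g|\leq C\sum_u|c_u|\ind_{R_u},\qquad m\int gf=vE_j.
$$

(a) The Hoeffding decomposition gives $v(\widehat E_j-E_j)=U+S$. Here $S$ is the centred sum of the variables $g(X_i)$ and $g(Y_i)$, and $U=\sum_{i,i'}\bar G(X_i,Y_{i'})$, where $\bar G$ is the canonical part of $G$. Integrate the tail bound of \citet[Theorem 3.3]{GLZ} for bounded canonical kernels, and bound the operator norm appearing there by the Hilbert--Schmidt norm. This gives
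$$
\|U\|_{(q)}\leq C_q\Big\{\|\bar G\|_\infty+\Big(m\sup_x\bE_f\bar G^2(x,Y_1)\Big)^{1/2}+m\big(\bE_f\bar G^2(X_1,Y_1)\big)^{1/2}\Big\}.
$$
By \eqref{eq:pairs}, $W:=\sup_uw_u\leq C\sqrt{Mv}$, and the three terms are at most $C$, $C\sqrt W$ and $C\sqrt{Mv}$. Since $Hv\geq1$, we get $\|U\|_{(q)}\leq C_q\sqrt{Hv}$.

Next, \eqref{eq:c} gives $\|g\|_\infty^2\leq CvE_j$ and $m\int g^2f\leq CWvE_j$. By Rosenthal's inequality, $\|S\|_{(2q)}^2\leq C_q(1+W)vE_j$. If $E_j=0$, then $S=0$. Otherwise $(|S|-vE_j/2)_+\leq S^2/(2vE_j)$. In both cases
$$
\big\|(|S|-vE_j/2)_+\big\|_{(q)}\leq C_q(1+W)\leq C_q\sqrt{Hv}.
$$
Since $v\xi_j\leq|U|+(|S|-vE_j/2)_+$, assertion (a) follows.

(b) Let $\bar w=\sum_uw_u\ind_{R_u}$. As $\mu_j\leq1$, we have $|g|\leq C\bar w\leq C$. By \eqref{eq:pairs}, $m\int\bar wf\leq CMv$. The event $\{j\notin\cC\}$ depends on $Y=(Y_i)$ only. On this event the function $F(x)=\sum_{i}G(x,Y_{i})$ is bounded by $C$, so
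$$
m\int Ff=\sum_ig(Y_i),\qquad m\int F^2f\leq Cm\int|F|f\leq C\sum_i\bar w(Y_i).
$$
We use the inequality $e^x\leq1+x+x^2$, $|x|\leq1$, twice. For $|s|$ below a small constant it first gives
$$
\bE_f\big[e^{sv\widehat E_j}\,\big|\,Y\big]\ind\{j\notin\cC\}\leq\exp\Big\{\sum_i\big(sg+Cs^2\bar w\big)(Y_i)\Big\}.
$$
Taking the expectation over $Y$, we then obtain
$$
\bE_f\big[e^{sv(\widehat E_j-E_j)}\ind\{j\notin\cC\}\big]\leq e^{Cs^2Mv}.
$$
By Chernoff's bound, $\bP_f\big(v\xi_j>C(\sqrt{Mvx}+x),\ j\notin\cC\big)\leq2e^{-x}$ for all $x>0$. Integration in $x$ gives (b). \qed

\subsection{Technical lemmas.}
Put $y_l(j)=m2^{-j_l/a_l}$.

\begin{lemma}\label{lem:coef}
Let $\varsigma\in\mS$ and $f\in\bF_\varsigma(\vec L,Q)$.

{\rm(a)} If $r_l\leq2$, then $v^{-1}\sum_{u:\,w_{j,u}\leq\tau}c_{j,u}^2\leq C(\tau/v)^{2-r_l}y_l(j)$ for all $j$ and $\tau>0$.

{\rm(b)} For all $j$ one has $E_j\leq C\min_ly_l(j)$.

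{\rm(c)} If $r_l=2$, then $\sum_{j:\,y_l(j)\leq y}E_j\leq Cy$ for all $y>0$.
\end{lemma}

\begin{proof}
Let $n_r=2^{|j|(1/2-1/r)}\|(\langle f,\psi_{j,u}\rangle)_u\|_r$. H\"older's inequality and bounded overlap give $n_r\leq C\|f\|_r$. The vanishing moments mean that the filter polynomial of $\psi$ has a zero of order at least $b$ at $1$. Hence $\psi$ is the $b$-th difference, with step $1/2$, of a bounded compactly supported function. If $j_l\geq1$, we transfer this difference to $f$ in the variable $x_l$, where its step is $2^{-j_l}$. The same argument then gives
\begin{equation}\label{eq:jackson}
n_{r_l}\leq C2^{-j_l\beta_l}.
\end{equation}
For $j_l=0$ this follows from $\|f\|_{r_l}\leq L_l$.

If $r_l\leq2$, then \eqref{eq:jackson} reads $\sum_u|c_{j,u}|^{r_l}\leq Cv^{r_l-1}y_l(j)$. Together with \eqref{eq:c} this proves (a). Since $w_{j,u}\leq CQv$ for all $u$, it also gives $E_j\leq Cy_l(j)$. If $r_l>2$, interpolation gives $E_j=mn_2^2\leq mn_1^{2-p_l}n_{r_l}^{p_l}\leq Cy_l(j)$. This proves (b).

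For (c), apply the argument leading to \eqref{eq:jackson} in the variable $x_l$ alone and use Parseval's identity in the other variables. This gives $\sum_{j:\,j_l=i}E_j\leq Cm2^{-i/a_l}$, and it remains to sum a geometric series.
\end{proof}

\begin{lemma}\label{lem:geom}
Let $|a|=1$, $k\leq J$, and let $\kappa_l>0$ satisfy $\prod_l\kappa_l^{a_l}=1/v_k$. Put $j_l^*=a_l\log_2(m\kappa_l)$. Then
$$
\sigma_j:=\min_l\kappa_ly_l(j)\leq2^{-|j-j^*|/2},\qquad j\in\cL_k.
$$
In particular $\sigma_j\leq1$, and $\sum_{j\in\cL_k}\sigma_j^\theta\leq C_\theta$ for each $\theta>0$, where $C_\theta$ depends only on $\theta$ and $d$.
\end{lemma}

\begin{proof}
The coordinates of $j-j^*$ sum to zero. Hence
$-\log_2\sigma_j=\max_l(j_l-j_l^*)/a_l\geq\sum_l(j_l-j_l^*)_+=|j-j^*|/2$.
\end{proof}

\begin{lemma}\label{lem:notriple}
Let $S_1,S_2,\ldots$ be disjoint Borel sets, $\omega_i=m\int_{S_i}f$ and $\nu=\sum_i\omega_i^3$. The probability that no $S_i$ contains three or more of $Y_1,\ldots,Y_m$ is at most $C(1+\nu)^{-2}$, where $C$ is absolute.
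\end{lemma}

\begin{proof}
Let $N_i$ be the number of points in $S_i$, and recall that $m\geq16$. If $\omega_i\leq8$, then $\bP_f(N_i=3)\geq c\omega_i^3$. If $\omega_i>8$, Chernoff's bound gives $\bP_f(N_i\leq2)\leq e^{-\omega_i/8}$. Multinomial counts are negatively associated \citep{JP}. The probability in question is therefore at most $\prod_i\bP_f(N_i\leq2)\leq e^{-cx}$, where $x=\sum_i(\omega_i^3\wedge\omega_i)$. Finally, $\nu\leq x+x^3$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:energy}.}
(a) Combine Lemma \ref{lem:coef}(b) and Lemma \ref{lem:geom} with $\kappa_l=1/v_k$.

(b) If $\rho=2$, then $\gamma=1$ and (b) follows from (a). Let $\rho<2$, so that $\vec r\in[1,2]^d$. Put $\tau_0=v^{-1-\gamma}$ and $\kappa_l=(\tau_0/v)^{2-r_l}v^{-\gamma}$. Lemma \ref{lem:geom} applies, because $(2+\gamma)(2-\rho)+\gamma=1$. Split the sum in \eqref{eq:c} according to whether $w_{j,u}$ exceeds $\tau=\tau_0\sigma_j^{-1/2}$. By Lemma \ref{lem:coef}(a) and $2-r_l\leq1$,
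$$
E_j\leq\frac{C\mu_j}{v\tau}+C\min_l(\tau/v)^{2-r_l}y_l(j)\leq C(1+\mu_j)\,v^\gamma\sigma_j^{1/2}.
$$
One of the $(A+1)^d$ disjoint families of boxes of shape $j$ carries at least the fraction $(A+1)^{-d}$ of $\mu_j$. So Lemma \ref{lem:notriple} gives $\bP_f(j\notin\cC)\leq C(1+\mu_j)^{-2}$. Thus $\|E_j\ind\{j\notin\cC\}\|_{(2)}\leq Cv^\gamma\sigma_j^{1/2}$, and (b) follows from Lemma \ref{lem:geom}.

(c) Write $\pi=\pi_n(\varsigma)$, so that $\pi^3=\lambda^{1-\alpha}$, and let $I=\{l:r_l=2\}$. The set $\cG$ meets at most $2\lambda$ levels. Summing (b) over them would give only $C\lambda$. To do better, we must avoid counting the same triple on several levels.

\step1 By Lemma \ref{lem:coef}(c), the shapes with $y_l(j)\leq\pi^2$ for some $l\in I$ have total energy at most $C\pi^2$. Let $\cG'$ be the set of the remaining shapes of $\cG$; we may assume that it is not empty. On the level $k$ put $\tau(k)=1/(\pi^2v_k)$ and
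$$
\kappa_l=\lambda\pi^{-2}\big(\tau(k)/v_k\big)^{2-r_l},\ \ l\notin I;\qquad\kappa_l=\pi^{-2},\ \ l\in I.
$$
Then $\prod_l\kappa_l^{a_l}=\lambda^{1-\alpha}\pi^{-3}/v_k=1/v_k$, so Lemma \ref{lem:geom} applies. For $j\in\cG'$ and $l\in I$ we have $\kappa_ly_l(j)>1$. The minimum defining $\sigma_j\leq1$ is therefore attained outside $I$. With $\tau_j=\tau(k)\sigma_j^{-1/2}$ for $j\in\cL_k$, Lemma \ref{lem:coef}(a) gives
\begin{equation}\label{eq:low}
\sum_{j\in\cG'}v^{-1}\sum_{u:\,w_{j,u}\leq\tau_j}c_{j,u}^2\leq\frac{C\pi^2}\lambda\sum_{j\in\cG'}\sigma_j^{1/2}\leq C\pi^2.
\end{equation}

\step2 We make the boxes $R_{j,u}$, $j\in\cG'$, $u\in\bZ^d$, disjoint by a greedy procedure. Having chosen $S_1,\ldots,S_{i-1}$, let $S_i$ be a set of largest $f$-mass among the sets $R_{j,u}\setminus(S_1\cup\cdots\cup S_{i-1})$. Such a set exists, since the masses of the boxes are summable. The numbers $\omega_i=m\int_{S_i}f$ are non-increasing and tend to zero. Put
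$$
\omega=\sum_i\omega_i\ind_{S_i},\qquad\nu=\sum_i\omega_i^3=m\int\omega^2f.
$$
Take one of the boxes, $R$, with $w=m\int_Rf>0$, and let $i$ be the first index with $\omega_i<w/2$. The part of $R$ not covered by $S_1,\ldots,S_{i-1}$ carries less than half of the mass of $R$, and $\omega\geq w/2$ on the covered part. Therefore
$$
w^2\leq4m\int_R\omega\,\ind\{2\omega\geq w\}\,f.
$$
By \eqref{eq:c} and bounded overlap,
\begin{equation}\label{eq:high}
\sum_{j\in\cG'}v^{-1}\sum_{u:\,w_{j,u}>\tau_j}c_{j,u}^2\leq Cm\int\omega\,\Big[\sum_kv_k^{-1}\sum_{j\in\cG'\cap\cL_k}\ind\{2\omega>\tau_j\}\Big]f.
\end{equation}
The inner sum on the right vanishes unless $2\omega\pi^2v_k>1$. By Lemma \ref{lem:geom} it is at most $\sum_j(2\omega/\tau_j)^{1/2}\leq C(\omega\pi^2v_k)^{1/2}$. Summing the geometric series in $k$, we see that the bracket is at most $C\pi^2\omega$. Hence the right-hand side of \eqref{eq:high} is at most $C\pi^2\nu$.

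\step3 Together with \eqref{eq:low}, this shows that $\sum_{j\in\cG}E_j\leq C\pi^2(1+\nu)$. Each $S_i$ lies in a box whose shape belongs to $\cG$. By Lemma \ref{lem:notriple}, $\bP_f(\cG\cap\cC=\emptyset)\leq C(1+\nu)^{-2}$, and (c) follows. \qed

\end{document}
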